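\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\T}{^{\mathsf{T}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\title{Adaptive Decision-Making with Constraints:\\ A Short Proof of the Regret Bound via an Invariant Sublevel Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the variant of multiplicative weights that Muehlebach (2023) designed for losses confined to known sets, and give a short proof of its instance-dependent regret bound. We show that a suitable Lyapunov function never exceeds its initial value, because any growth caused by a new loss is undone by the next reduction of the step size. This comes down to the inequality $(3+x)^2\leq 9(1+x)$ for $x\in[0,3]$, after which only a harmonic sum is left to estimate. The proof is self-contained and yields the bound with its original constants, for every value of the algorithm's free parameter. It also applies when the algorithm's min-max problem is not solved exactly.
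\end{abstract}

\section{Introduction}
The multiplicative weights algorithm lets an agent who repeatedly picks one of $m$ options perform nearly as well as the best option in hindsight. In control and identification problems, the agent often knows in advance a set that contains the next loss vector. \citet{Muehlebach} uses this knowledge to correct the multiplicative weights distribution. His main result, Prop.~3.1 of that article, bounds the regret in terms of the second-order terms that remain after the correction.

The difficulty in proving this bound is that the step size depends on the observed losses. The original proof unrolls a recursion with time-varying exponents, which leaves three sums. One of them telescopes, and each of the other two is bounded by its own induction. This article replaces the recursion with a single invariant, so that only one of the three sums appears.

\emph{Related work:} Step sizes that adapt to the observed losses were analyzed by \citet{Auer}, and in terms of variances by \citet{CMS}; see also \citet{deRooij} and, recently, \citet{Balsubramani}. The usual argument has two stages. It first bounds the regret by a sum of per-iteration errors, and then estimates that sum, for example with \citet[Lemma~3.5]{Auer} and an adjustment for the step size lagging one iteration behind. Besides the original proof, the argument closest to ours is that of \citet{CZ}, see also \citet{Chernov}. It carries out the first stage by keeping an average of exponentiated regrets below one.

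We borrow three ingredients. The averaged Lyapunov function and the use of Jensen's inequality to change the step size are taken from \citet{CZ}; such a step also appears in \citet{KV} and in \citet{Muehlebach}. The expansion of the exponential about the mean loss is that of \citet[Lemma~4]{CMS}, carried one order further. The idea of holding a potential at a fixed level by changing its scale comes from NormalHedge \citep{Chaudhuri,Freund}, where the algorithm solves an equation for the scale. Our observation is that Muehlebach's explicit step size already maintains such a level, provided that the level is $m^3$ rather than one. This merges the two stages, and the weighted sum of second-order terms is never formed.

\emph{Structure:} Sec.~\ref{Sec:Prelim} recalls the problem and the algorithm. Sec.~\ref{Sec:DMC} contains the entire proof of the regret bound. Sec.~\ref{Sec:Intervals} comments on box constraints, and Sec.~\ref{Sec:Conclusion} concludes.

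\section{Preliminaries}\label{Sec:Prelim}
The problem and the algorithm in this section are those of \citet{Muehlebach}.

\subsection{Problem formulation}
There are $m\geq 2$ options and $T\geq 1$ iterations. At iteration $t=0,\dots,T-1$, the agent learns a set $X_t\subset\mathbb{R}^m$ and selects a distribution $p_t$ in the probability simplex $\Delta_m$. The environment then reveals a loss vector $l_t\in X_t$. Both $X_t$ and $l_t$ may depend on the past in any way, and our bounds hold for every realization. Superscripts index the options. The constant $L>0$ bounds the spread of the losses, that is, $|l^i-l^j|\leq L$ for all $l\in X_t$ and all $t,i,j$. The regret is
\begin{equation*}
R:=\sum_{t=0}^{T-1}p_t\T l_t-\min_{i\in\{1,\dots,m\}}\sum_{t=0}^{T-1}l_t^i.
\end{equation*}
We abbreviate $\lambda:=\log(m)$ and note that $\lambda\geq 1/2$.

\subsection{The multiplicative weights algorithm with constraints}
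Alg.~\ref{Alg:EMW} computes the multiplicative weights distribution $u_t$ and adds a correction that is linear in a vector $q_t$. This vector is taken from
\begin{equation*}
\mathcal{Q}_t:=\Big\{q\in\mathbb{R}^m~\Big|~\sum_{i=1}^m q^i=0,\quad \frac{\epsilon_{t-1}}{2}(q^i-u_t\T q)\leq 1~\text{for all}~i\Big\}.
\end{equation*}
Since $p_t^i=u_t^i\big(1-\frac{\epsilon_{t-1}}{2}(q_t^i-u_t\T q_t)\big)$, every $q_t\in\mathcal{Q}_t$ gives $p_t\in\Delta_m$. The original article sets $\bar{r}^*=c_1\lambda^{2/3}L^2T^{-1/3}$ with a free constant $c_1>0$, so we allow any $\bar{r}^*>0$. We define $\epsilon_{T-1}$ by the same formula as the other step sizes.

\begin{algorithm}[ht]
\caption{Multiplicative weights with constraints \citep[Alg.~3]{Muehlebach}}
\label{Alg:EMW}
\begin{algorithmic}
\Require $\bar{r}^*>0$, $c_2>0$
\State $s_{-1}\gets c_2$
\For{$t=0~\mathrm{to}~T-1$}
  \State $\epsilon_{t-1}\gets\sqrt{2\lambda/s_{t-1}}$
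  \State $u_t\gets$ the distribution with $u_t^i\propto\exp(-\epsilon_{t-1}\sum_{j=0}^{t-1}l_j^i)$
  \State $Q_{t-1}\gets\diag(u_t)-u_tu_t\T$
  \State $q_t\gets\argmin_{q\in\mathcal{Q}_t}\max_{l\in X_t}l\T Q_{t-1}(l-q)$
  \State $p_t\gets u_t-\frac{\epsilon_{t-1}}{2}Q_{t-1}q_t$
  \State Draw an option from $p_t$ and receive $l_t$
  \State $r_t\gets l_t\T Q_{t-1}(l_t-q_t)$, \quad $\tilde{r}_t^*\gets\max\{r_t,\bar{r}^*\}$, \quad $s_t\gets s_{t-1}+\tilde{r}_t^*$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Decision-making with constraints}\label{Sec:DMC}
As in the original result, we set $c_2=2\lambda L^2$, so that the step sizes decrease from $\epsilon_{-1}=1/L$. For $t=-1,\dots,T-1$, we define the Lyapunov function
\begin{equation*}
V_t:=\frac{1}{m}\sum_{i=1}^m e^{\epsilon_t z_t^i},\qquad
z_t^i:=3\lambda L+\sum_{j=0}^{t}\Big(p_j\T l_j-l_j^i-\frac{\epsilon_{j-1}^2L^3}{4}\Big).
\end{equation*}
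The variable $z_t^i$ is the regret against option $i$, reduced by an allowance for third-order terms and shifted so that $V_{-1}=m^3$. We will see that a new loss multiplies the Lyapunov function by at most $m^x$ for some $x\in[0,3]$, and that the step size then shrinks by a factor of at least $\sqrt{1+x}$. The next lemma shows that the second effect compensates for the first.

\begin{lemma}\label{Lemma:Inv}
We have $V_t\leq m^3$ for $t=-1,\dots,T-1$.
\end{lemma}
\begin{proof}
Equality holds for $t=-1$. Let $t\geq 0$, assume $V_{t-1}\leq m^3$, and write $\epsilon,u,p,l$ for $\epsilon_{t-1},u_t,p_t,l_t$. The numbers $y^i:=\epsilon(u\T l-l^i)$ satisfy $|y^i|\leq\epsilon L\leq 1$. Under $u$, they have mean zero and second moment $\epsilon^2\, l\T Q_{t-1}l$. Since $p-u=-\frac{\epsilon}{2}Q_{t-1}q_t$, we have
\begin{equation}\label{eq:id}
\frac{\lambda r_t}{s_{t-1}}=\frac{\epsilon^2r_t}{2}=\frac12\sum_{i=1}^m u^i(y^i)^2+\epsilon(p-u)\T l.
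\end{equation}
The right-hand side is at most $1/2+1$, because $p,u\in\Delta_m$. As $\lambda\geq 1/2$, the number $x:=\max\{r_t,0\}/s_{t-1}$ lies in $[0,3]$.

We first account for the new loss. For $|y|\leq 1$, the exponential series gives $e^y\leq 1+y+y^2/2+|y|^3/4$, since $\sum_{k\geq3}1/k!<1/4$. Averaging and using $1+a\leq e^a$ yields
\begin{equation}\label{eq:exp}
\sum_{i=1}^m u^ie^{y^i}\leq\exp\Big(\frac12\sum_{i=1}^m u^i(y^i)^2+\frac{\epsilon^3L^3}{4}\Big).
\end{equation}
The definition of $u$ implies $e^{\epsilon z_{t-1}^i}/m=V_{t-1}u^i$. Hence, by \eqref{eq:exp} and \eqref{eq:id},
\begin{equation*}
\frac1m\sum_{i=1}^m e^{\epsilon z_t^i}
=V_{t-1}\,e^{\epsilon(p-u)\T l-\epsilon^3L^3/4}\sum_{i=1}^m u^ie^{y^i}
\leq V_{t-1}\,e^{\lambda x}\leq m^{3+x}.
\end{equation*}

We then account for the new step size. Since $s_t\geq(1+x)s_{t-1}$, the ratio $\alpha:=\epsilon_t/\epsilon$ is at most $1/\sqrt{1+x}$. Jensen's inequality for the concave function $a\mapsto a^\alpha$ gives
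\begin{equation*}
V_t\leq\Big(\frac1m\sum_{i=1}^m e^{\epsilon z_t^i}\Big)^{\alpha}\leq m^{(3+x)/\sqrt{1+x}}\leq m^3,
\end{equation*}
where the last step holds because $9(1+x)-(3+x)^2=x(3-x)\geq 0$.
\end{proof}

The regret bound follows by reading off a single summand of $V_{T-1}$.

\begin{proposition}[{\citealp[Prop.~3.1]{Muehlebach}}]\label{Prop:RE}
Let $c_2=2\log(m)L^2$ and $S:=\sum_{t=0}^{T-1}\tilde{r}_t^*$. For every $\bar{r}^*>0$, Alg.~\ref{Alg:EMW} satisfies
\begin{equation}\label{eq:main}
R\leq 3\sqrt{\log(m)S}+\frac{7\log(m)L^3}{4\bar{r}^*}\log\Big(8\log(m)+\frac{4S}{L^2}\Big).
\end{equation}
\end{proposition}
\begin{proof}
We have $T\bar{r}^*\leq S$. If $S\leq c_2$, then $R\leq LT\leq Lc_2/\bar{r}^*=2\lambda L^3/\bar{r}^*$. This implies \eqref{eq:main}, because $\frac74\log(8\lambda)\geq\frac74\log(4)>2$.

Let $S>c_2$, so that $\sqrt{S+c_2}\leq\sqrt{S}+\sqrt{c_2}/2$. Lemma~\ref{Lemma:Inv} gives $e^{\epsilon_{T-1}z_{T-1}^i}\leq m^4$ for each $i$, that is,
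\begin{equation*}
z_{T-1}^i\leq\frac{4\lambda}{\epsilon_{T-1}}=\sqrt{8\lambda(S+c_2)}\leq\sqrt{8\lambda S}+2\lambda L.
\end{equation*}
To bound the allowance, we use $s_{t-1}\geq c_2+t\bar{r}^*$ and compare the terms with $t\geq 1$ to an integral:
\begin{equation*}
\sum_{t=0}^{T-1}\frac{\epsilon_{t-1}^2L^3}{4}\leq\sum_{t=0}^{T-1}\frac{\lambda L^3}{2(c_2+t\bar{r}^*)}
\leq\frac{L}{4}+\frac{\lambda L^3}{2\bar{r}^*}\log\Big(1+\frac{T\bar{r}^*}{c_2}\Big).
\end{equation*}
We add the last two displays for the best option $i$. Their left-hand sides sum to $R+3\lambda L$. Since $2\lambda L+L/4\leq 3\lambda L$, we obtain
\begin{equation}\label{eq:sharp}
R\leq\sqrt{8\lambda S}+\frac{\lambda L^3}{2\bar{r}^*}\log\Big(1+\frac{T\bar{r}^*}{c_2}\Big).
\end{equation}
This implies \eqref{eq:main}, because $1+T\bar{r}^*/c_2\leq 8\lambda(1+S/c_2)=8\lambda+4S/L^2$.
\end{proof}

The proof gives slightly more than was claimed: i) for $S>c_2$, both constants in \eqref{eq:sharp} are smaller than those in \eqref{eq:main}; ii) the inequality $\bar{r}^*\leq L^2/4$, which the original proof uses, is not needed; iii) the choice of $q_t$ enters only through $p_t\in\Delta_m$. Prop.~\ref{Prop:RE} therefore holds for \emph{any} rule that selects $q_t\in\mathcal{Q}_t$, with $r_t$ computed from the selected vector. The purpose of the min-max rule is to make $S$ small.

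\section{Intervals}\label{Sec:Intervals}
The last point is useful when $X_t=[\underline{l}_t^1,\bar{l}_t^1]\times\dots\times[\underline{l}_t^m,\bar{l}_t^m]$. For large $m$, \citet[Sec.~4]{Muehlebach} proposes replacing the min-max solution with the Euclidean projection onto $\mathcal{Q}_t$ of the vector with entries
\begin{equation*}
\mu_t^i:=\bar{l}_t^i+\underline{l}_t^i-\frac1m\sum_{j=1}^m(\bar{l}_t^j+\underline{l}_t^j).
\end{equation*}
The projection lies in $\mathcal{Q}_t$. Thus \eqref{eq:main} remains valid when Alg.~\ref{Alg:EMW} is run with this choice of $q_t$, without any further condition on the step size.

For completeness, we also record the characterization of the exact min-max problem for intervals. It is independent of Sec.~\ref{Sec:DMC}. Its proof is the textbook separation argument behind the minimax theorem, for which we claim no novelty.

\begin{proposition}[{\citealp[Prop.~4.1]{Muehlebach}}]
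Let $E_t$ be the set of corners of the box $X_t$, let $f_l(q):=l\T Q_{t-1}(l-q)$, and let $r_t^*:=\min_{q\in\mathcal{Q}_t}\max_{l\in X_t}f_l(q)$. This problem is equivalent to the linear program of minimizing $\xi$ subject to $q\in\mathcal{Q}_t$ and $\xi\geq f_l(q)$ for all $l\in E_t$. Furthermore, some distribution $\pi$ on $E_t$ satisfies $\sum_{l\in E_t}\pi^lf_l(q)\geq r_t^*$ for all $q\in\mathcal{Q}_t$.
\end{proposition}
\begin{proof}
The quadratic form $l\T Q_{t-1}l$ is a variance and hence nonnegative. Thus $f_l(q)$ is convex in $l$ and attains its maximum over $X_t$ at a corner, which proves the first claim. The set $A:=\{(f_l(q))_{l\in E_t}~|~q\in\mathcal{Q}_t\}$ is convex and, by the first claim, disjoint from the convex set $B:=(-\infty,r_t^*)^{E_t}$. By the separating hyperplane theorem, some $\pi\neq0$ satisfies $\pi\T a\geq\pi\T b$ for all $a\in A$ and $b\in B$. Each coordinate of $b$ can be sent to $-\infty$, so $\pi\geq0$. We normalize $\pi$ to a distribution and let all coordinates of $b$ tend to $r_t^*$.
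\end{proof}

\section{Conclusion}\label{Sec:Conclusion}
We derived the regret bound for multiplicative weights with constraints from the invariance of one sublevel set. The adaptive step size absorbs each second-order term in the iteration where it arises, and the third-order terms add up to a harmonic sum. Since the argument only requires the corrected weights to form a probability distribution, the guarantee extends to every feasible approximation of the min-max step.

\begin{thebibliography}{10}

\bibitem[Auer et~al.(2002)]{Auer}
Auer, P., Cesa-Bianchi, N., and Gentile, C. (2002).
Adaptive and self-confident on-line learning algorithms.
\emph{Journal of Computer and System Sciences}, 64(1), 48--75.

\bibitem[Balsubramani(2026)]{Balsubramani}
Balsubramani, A. (2026).
Adaptive Bayes exactly tracks information over intrinsic time.
arXiv:2607.08789.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS}
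Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007).
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66, 321--352. arXiv:math/0602629.

\bibitem[Chaudhuri et~al.(2009)]{Chaudhuri}
Chaudhuri, K., Freund, Y., and Hsu, D. (2009).
A parameter-free hedging algorithm.
\emph{Advances in Neural Information Processing Systems}, 22. arXiv:0903.2851.

\bibitem[Chernov(2010)]{Chernov}
Chernov, A. (2010).
On Theorem 2.3 in ``Prediction, Learning, and Games'' by Cesa-Bianchi and Lugosi.
arXiv:1011.5668.

\bibitem[Chernov and Zhdanov(2010)]{CZ}
Chernov, A. and Zhdanov, F. (2010).
Prediction with expert advice under discounted loss.
\emph{Algorithmic Learning Theory}. arXiv:1005.1918.

\bibitem[de~Rooij et~al.(2014)]{deRooij}
de~Rooij, S., van Erven, T., Gr\"unwald, P.D., and Koolen, W.M. (2014).
Follow the leader if you can, hedge if you must.
\emph{Journal of Machine Learning Research}, 15, 1281--1316. arXiv:1301.0534.

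\bibitem[Freund et~al.(2026)]{Freund}
Freund, Y., Harvey, N.J.A., Portella, V.S., Qi, Y., and Wang, Y.-X. (2026).
A second order regret bound for NormalHedge.
arXiv:2602.08151.

\bibitem[Kalnishkan and Vyugin(2005)]{KV}
Kalnishkan, Y. and Vyugin, M.V. (2005).
The weak aggregating algorithm and weak mixability.
\emph{Conference on Learning Theory}.

\bibitem[Muehlebach(2023)]{Muehlebach}
Muehlebach, M. (2023).
Adaptive decision-making with constraints and dependent losses: Performance guarantees and applications to online and nonlinear identification.
arXiv:2304.03321.

\end{thebibliography}
\end{document}
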